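\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Counting S-matrix poles for chaotic systems with broken time reversal
invariance: non-Gaussian fluctuations and the sharp Weyl remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the resonances of a chaotic system with finitely many channels whose
positions lie in a window of $L$ level spacings. We use the random matrix
description, at the band centre and for infinite matrix size. For broken
time-reversal invariance, where the poles form the determinantal process of
Fyodorov, Titov and Sommers, we find the growth exponents of all exponential
moments of the count, uniformly in the couplings. Its large deviations are
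non-Gaussian as soon as two channels are perfectly coupled. With $m$ perfect
channels the largest deviation from the Weyl law is almost surely
$(c_m+o(1))\ln L$. We give $c_m$ and the multifractal spectrum explicitly, and
prove the same laws in probability for truncated Haar unitary matrices. In
addition we obtain the leading term of the number variance for preserved
time-reversal invariance, through the form factor of the circular orthogonal
ensemble of size $m$.
\end{abstract}

\maketitle

When a chaotic system is connected to the outside through $M$ channels, its
levels turn into resonances, the poles of the scattering matrix. The levels
are very rigid. Their number in a window of $L$ mean spacings typically differs
from the Weyl value $L$ by about $\sqrt{\ln L}$, and at worst by a multiple of
$\ln L$. An experiment records the poles, which the coupling moves along the
real axis as well as away from it. This paper determines how accurately the
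poles obey the Weyl law.

In the random matrix description \cite{VWZ,FS} the poles are the eigenvalues
of $H-i\Gamma$. The $N\times N$ matrix $H$ belongs to the Gaussian orthogonal
ensemble ($\beta=1$) if time-reversal invariance (TRI) is preserved, and to the
Gaussian unitary ensemble ($\beta=2$) if it is broken. Its spectrum fills
$[-2,2]$. The matrix $\Gamma$ is diagonal, with $M$ nonzero entries
$\gamma_\alpha>0$. We work at the band centre, write the poles as
$(\pi/N)(x_k-iy_k)$, and first let $N\to\infty$. Put
\[
g_\alpha=\tfrac12(\gamma_\alpha+\gamma_\alpha^{-1}),\qquad
\kappa_\alpha=\tfrac12(g_\alpha-1)\ge0 .
\]
A channel is \emph{perfect} if $\kappa_\alpha=0$, as for a ballistic lead.
Throughout, $m$ is the number of perfect channels. Our object is the Weyl
remainder of the limiting process,
\[
D(L)=\#\{k:\ 0<x_k\le L\}-L ,
\]
in which poles of all widths are counted.

For closed systems this quantity is well understood. For $\beta=2$ its
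exponential moments grow with a Gaussian exponent \cite{LW}, and its maximum
is that of a Gaussian log-correlated field \cite{max,FLD}. For open systems
the closest results are the following. (i) For broken TRI, Fyodorov, Titov and
Sommers \cite{FTS} conjectured that the poles are determinantal, and Fyodorov
and Khoruzhenko \cite{FK} derived this. (ii) The number variance
$\Sigma_2(L)=\Var D(L)$ of that process was computed in \cite{FTS}, where it was
noticed that one perfect channel adds a term of order $\ln L$. (iii) For
truncated unitary matrices \cite{ZS} one knows the counting statistics in
centred discs \cite{disc}, and the limit laws, in general non-Gaussian, of
smooth statistics of the arguments \cite{ER}. (iv) For preserved TRI one knows
the mean density of poles \cite{SFT} and a construction of the one-channel
limit \cite{LV}. We know of no result on the large deviations or the maximum
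of $D$, nor on its variance for preserved TRI.

We show that the extra logarithm noticed in \cite{FTS} belongs to a sequence
of different log-correlated fields, one for each $m$. We begin with broken
TRI. By \cite{FTS,FK} the points $z_k=x_k+iy_k$ then form the determinantal
process with kernel
\begin{equation}\label{kern}
K(z,z')=\int_0^1 e^{2\pi it(x-x')}e_t(y)e_t(y')\,dt,\qquad
e_t(y)=\sqrt{F(t)w(y)}\,e^{-2\pi ty},
\end{equation}
where $F(t)=\prod_\alpha(t+\kappa_\alpha)$ and $w\ge0$ is defined by
$\int_0^\infty w(y)e^{-4\pi ty}dy=1/F(t)$. We take (\ref{kern}) as the
definition of the process. To state the results, define for $n=0,1,\dots$
\begin{gather}
r_n(\xi)=\frac1{2\pi}\int_{-\infty}^{\infty}
\frac{\sin\xi u\;du}{\sinh(u/2)\cosh^n(u/2)},\qquad
\psi_n(\lambda)=\frac1{4\pi}\int_{-\infty}^{\infty}
\ln\Big[1+\big(1-r_n(\xi)^2\big)\sinh^2\frac\lambda2\Big]d\xi ,\label{psi}\\
\chi_n=\psi_0+\psi_n,\qquad
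\chi_n^*(h)=\sup_\lambda\,[\lambda h-\chi_n(\lambda)],\qquad
c_n=\min_{\lambda>0}\frac{1+\chi_n(\lambda)}{\lambda}.\label{chi}
\end{gather}
Equivalently, $c_n$ is the positive solution of $\chi_n^*(c_n)=1$.

\medskip\noindent
{\bf Theorem 1.} {\it Fix $M$, and let $m(R)$ be the number of channels with
$\kappa_\alpha\le1/R$. For the process (\ref{kern}),
\begin{equation}\label{T1}
\ln\av{e^{\lambda D(L)}}=2\int_1^L\chi_{m(R)}(\lambda)\,\frac{dR}{R}
+O\big(\sqrt{\ln L}\big),
\end{equation}
uniformly in $L\ge2$, in all $\kappa_\alpha\ge0$, and in bounded real
$\lambda$. For fixed couplings the right-hand side is
$2\chi_m(\lambda)\ln L+O(\sqrt{\ln L})$. The function $\chi_m$ is quadratic if
and only if $m\le1$.}

\medskip\noindent
{\bf Theorem 2.} {\it (a) For the process (\ref{kern}) with fixed couplings,
almost surely and for either sign,
\begin{equation}\label{T2a}
\lim_{L\to\infty}\frac1{\ln L}\max_{0\le x\le L}\,\pm D(x)=c_m ,
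\end{equation}
and for every $0<h<c_m$
\begin{equation}\label{T2b}
\big|\{x\in[0,L]:\ \pm D(x)\ge h\ln L\}\big|=L^{1-\chi_m^*(h)+o(1)} .
\end{equation}
(b) Fix $m\ge1$. Let $\zeta_k$ be the eigenvalues of the $N\times N$ corner of
a Haar unitary matrix of size $N+m$, and put
$x_k=N\arg\zeta_k/2\pi\in(0,N]$. Then (\ref{T2a}) and (\ref{T2b}) hold in
probability with $L=N\to\infty$.}

\medskip
Let us first compare these statements with known cases. One finds
\[
r_0=\tanh\pi\xi,\qquad r_1=\tanh\frac{\pi\xi}2,\qquad
r_2=\frac{\sinh\pi\xi-2\xi}{\cosh\pi\xi}.
\]
Since $\int_{\mathbb R}\ln(1+\sinh^2a/\cosh^2u)\,du=2a^2$, we get
$\psi_0=\lambda^2/8\pi^2$ and $\psi_1=2\psi_0$. Thus $c_0=1/\pi$, the value for
a closed system, and $c_1=\sqrt{3/2}/\pi$. Next, put
\[
a_n=4^n\Big/\binom{2n}{n},\qquad b_n=\int_0^1(1-v^2)^n dv=a_{n+1}-a_n .
\]
We shall see that $\psi_n''(0)=a_n/4\pi^2$. This corresponds to
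$\Sigma_2\sim(1+a_m)\ln L/2\pi^2$, in agreement with the variance formula of
\cite{FTS}. For $m\ge2$ the Gaussian law with this variance no longer gives the
large deviations, and the spectrum (\ref{T2b}) is not a parabola. A
non-Gaussian field of a different origin occurs for random permutation
matrices \cite{CZ}. Finally, (\ref{T1}) shows that a nearly perfect channel
acts as a perfect one on scales below $1/\kappa_\alpha$.

We now prepare the proofs. Test functions are bounded real functions of $x$
with compact support, and $\hat f(k)=\int fe^{-2\pi ikx}dx$. Write
\[
D[f]=\sum_kf(x_k)-\int f,\qquad V(f)=\Var D[f],\qquad
\Psi(f)=\ln\av{e^{D[f]}} .
\]
The $e_t$ are unit vectors, with overlaps
\begin{equation}\label{overlap}
(e_t,e_s)=\prod_\alpha
\frac{2\sqrt{(t+\kappa_\alpha)(s+\kappa_\alpha)}}{t+s+2\kappa_\alpha}.
\end{equation}
Hence (\ref{kern}) is the kernel of an orthogonal projection $P$, which after
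Fourier transformation in $x$ multiplies by $1_{(0,1)}(t)\,e_te_t^*$. The
process is invariant under translations and reflections of $x$.

Put $X_f=(1-P)fP$. Then $V(f)=\|X_f\|_2^2=\frac12\|[P,f]\|_2^2$, where
$\|\cdot\|_2$ is the Hilbert--Schmidt norm. If the range of $P$ is identified
with $L^2(0,1)$, then $X_f$ has the vector-valued kernel $\hat f(t-s)v(t,s)$,
$t\in\mathbb R$, $0<s<1$, where
\[
v(t,s)=(1-e_te_t^*)(e_s-e_t)\quad(0<t<1),\qquad
v(t,s)=e_s\quad\text{otherwise}.
\]
By (\ref{overlap}), $\|v\|^2\le M(t-s)^2/(t+s)^2$ for $0<t<1$. Integration over
$s$ at fixed $t-s$ gives
\begin{equation}\label{V}
V(f)\le C\int\min(|k|,1)\,|\hat f(k)|^2dk .
\end{equation}
Call $f$ \emph{mild} if, for some $R$, it is supported in an interval of length
$O(R)$ and has Lipschitz constant $O(1/R)$. By (\ref{V}), mild functions have
$V(f)\le C\|f\|_{L^2}\|f'\|_{L^2}=O(1)$.

Let $\eta$ be the even function which equals $1$ on $[0,1]$, is linear on
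$[1,2]$ and vanishes from $2$ on. Define the localized step
\[
\phi_R(x)=-\tfrac12\sgn(x)\,\eta(x/R),\qquad
\hat\phi_R(k)=-\frac{1-\omega(Rk)}{2\pi ik}.
\]
Here $\omega$ is the Fourier transform of the uniform law on $1<|x|<2$, so
$|\omega(k)|\le\min(1,1/|k|)$. By (\ref{V}), $V(\phi_R)\le C\ln(2+R)$.

The following lemma lets us add contributions from different scales.

\medskip\noindent
{\bf Lemma 1.} {\it Let $|f|,|g|\le A$ and
$\delta\Psi=\Psi(f+g)-\Psi(f)-\Psi(g)$. Then
\[
0\le\Psi(f)\le C_AV(f),\qquad |\delta\Psi|\le C_A\sqrt{V(f)V(g)} .
\]
If a test function $u$ equals $1$ on the support of $f$ and $0$ on that of $g$,
then also $|\delta\Psi|\le C_AV(u)$.}

\medskip\noindent
{\it Proof.} Weight the law by $e^{D[\varphi]}$ and normalize. Averages of
products over the points are Fredholm determinants on the range of $P$.
Therefore the weighted process is determinantal, with the orthogonal projection
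$P_\varphi=e^{\varphi/2}P(Pe^\varphi P)^{-1}Pe^{\varphi/2}$ onto
$e^{\varphi/2}\operatorname{ran}P$; cf.\ \cite{Buf}. The identity
\[
(1-P_\varphi)fP_\varphi=(1-P_\varphi)\,e^{\varphi/2}X_f\,e^{-\varphi/2}P_\varphi
\]
shows that its variances obey $V_\varphi(f)\le e^{2\sup|\varphi|}V(f)$. The first
two claims follow from
\[
\Psi(f)=\int_0^1(1-s)V_{sf}(f)\,ds,\qquad
\delta\Psi=\int_0^1\!\!\int_0^1\Cov_{sf+tg}(D[f],D[g])\,ds\,dt .
\]
For disjoint supports the covariance is $-\iint f(x)g(x')|P_\varphi(z,z')|^2$.
Its modulus is at most
$\frac12A^2\iint(u(x)-u(x'))^2|P_\varphi|^2=A^2V_\varphi(u)$. \hfill$\square$

\medskip
Below, $\simeq$ means equality up to $O(\sqrt{\ln L})$. For bounded functions
of variance $O(\ln L)$ the lemma gives two rules, valid up to $\simeq$. Mild
terms can be dropped from the argument of $\Psi$. And $\Psi$ is additive for
functions separated by a mild $u$.

\medskip\noindent
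{\it Proof of Theorem 1.} We may assume $L\ge8$. Put $R=L/8$ and
$Q=1_{(0,L]}$. Up to a mild function, $Q=\phi_R(\cdot-L)-\phi_R$, and these two
terms are separated by $u=\eta(x/2R)$. The two rules and the symmetries of the
process give
\begin{equation}\label{twoends}
\Psi(\lambda Q)\simeq2\Psi(\lambda\phi_R)=2\Psi(-\lambda\phi_R)
\simeq\Psi(-\lambda Q).
\end{equation}
If $\tau_j$ are the eigenvalues of $PQP$, the squared singular values of $X_Q$
are $\tau_j(1-\tau_j)$. The count is a sum of independent Bernoulli variables
with means $\tau_j$, so
\begin{equation}\label{even}
\Psi(\lambda Q)+\Psi(-\lambda Q)=[X_Q]^2,\qquad
[X]^2:=\Tr q(X^*X),\quad q(v)=\ln\big(1+4v\sinh^2\tfrac\lambda2\big).
\end{equation}
The function $s\mapsto\sqrt{q(s^2)}$ is Lipschitz. By Mirsky's inequality, the
$\ell^2$ distance between the singular value sequences of $X$ and $X'$ is at
most $\|X-X'\|_2$. Hence $|[X]-[X']|\le C\|X-X'\|_2$. Call an operator
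\emph{negligible} if its Hilbert--Schmidt norm is $O(1)$. Since all brackets
below are $O(\sqrt{\ln L})$, negligible changes preserve their squares up to
$\simeq$.

The commutator $[P,u]$ is negligible and $u\phi_R=\phi_R$. So
$X_{\phi_R}-uX_{\phi_R}u$ is negligible. The supports of $u$ and $u(\cdot-L)$
do not overlap, whence $[X_Q]^2\simeq2[X_{\phi_R}]^2$. Now let
\[
B(t,s)=\frac{v(t,s)}{2\pi i(t-s)},\qquad I=(1/L,\,1-1/L).
\]
The bound on $v$ gives $\|B(t,s)\|\le C/\min(s,1-s)$, and
\begin{equation}\label{B}
\|B(t,s)\|\le\frac{C}{|t|+s}\qquad(t\in\mathbb R,\ 0<s\le\tfrac12).
\end{equation}
The kernel of $-X_{\phi_R}$ is $[1-\omega(R(t-s))]B(t,s)$. Its part with
$s\notin I$ has squared norm at most $(2/L)\|\phi_R\|_{L^2}^2=O(1)$. The
$\omega$-term with $s\in I$ has squared norm at most
$(C/R)\int_I\min(s,1-s)^{-2}ds=O(1)$. With (\ref{twoends}) and (\ref{even})
this yields
\begin{equation}\label{red}
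\Psi(\lambda Q)\simeq[B1_I]^2 .
\end{equation}

We compare $B$ with dilation invariant operators, in the spirit of the
treatment of the sine kernel in \cite{LW}. Let $\mathsf e(u)$ be the unit vector
$y\mapsto\sqrt{2e^u}\exp(-e^uy)$ of $L^2(0,\infty)$. Then
$(\mathsf e(u),\mathsf e(u'))=1/\cosh\frac{u-u'}2$, and all derivatives of
$\mathsf e$ are bounded. By (\ref{overlap}) we may identify $e_t$ isometrically
with $\bigotimes_\alpha\mathsf e(\ln(t+\kappa_\alpha))$.

The points $\kappa_\alpha$ cut $(1/L,1/2)$ into at most $M+1$ intervals. Let
$(s_-,s_+)$ be one of them, and let $n$ be the number of
$\kappa_\alpha\le s_-$. Define $\tilde e_t$ for all $t>0$ by replacing
$t+\kappa_\alpha$ with $t$ in these $n$ factors, and with $\kappa_\alpha$ in the
others. Let $P_n$ be the projection $1_{t>0}\,\tilde e_t\tilde e_t^*$, and put
$B_n=(1-P_n)1_{x>0}P_n$. The kernel of $B_n$ is built from $\tilde e_t$ as $B$
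is built from $e_t$, with $(0,\infty)$ in place of $(0,1)$. It obeys (\ref{B})
too.

For $s_-<s<s_+$, the parts of both kernels with $|t|\notin(s_-,s_+)$ are
negligible by (\ref{B}). On $(s_-,s_+)$ we have
\[
\|e_t-\tilde e_t\|+\|t\partial_t(e_t-\tilde e_t)\|\le C\delta(t),\qquad
\delta(t)=\frac{s_-}t+\frac t{s_+}.
\]
Insert this in the formula for $v$ and use
$\min(1,|\ln(t/s)|)\le C|t-s|/(t+s)$. We obtain
\begin{equation}\label{diff}
\|B(t,s)-B_n(t,s)\|\le C\,\frac{\delta(|t|)+\delta(s)}{|t|+s},\qquad
|t|,s\in(s_-,s_+).
\end{equation}
This is negligible, because $\int_{s_-}^{s_+}\delta(s)^2ds/s=O(1)$.

For $s>1/2$ the part of $B$ with $t<1$ is negligible. So is the change from
$e_s$ to $e_1$ in the part with $t>1$, since $\|e_s-e_1\|\le C(1-s)$. After the
reflection $t\mapsto1-t$, $s\mapsto 1-s$, what remains is
$-B_01_{(1/L,1/2)}$. The retained pieces have mutually orthogonal domains and
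ranges, so their squared brackets add.

It remains to evaluate one piece. The operator $P_n1_{x>0}P_n-\frac12$ has the
principal value kernel $(\tilde e_t,\tilde e_s)/2\pi i(t-s)$. In the variable
$\ln t$ it is the convolution with
$[4\pi i\sinh(u/2)\cosh^n(u/2)]^{-1}$, whose symbol is $r_n/2$. Thus
$|r_n|\le1$, and $W=B_n^*B_n$ is a convolution with symbol $(1-r_n^2)/4$. We
have $r_n(\pm\infty)=\pm1$, and $r_n'$ is the Fourier transform of a function
which is analytic and decays exponentially in $|\operatorname{Im}u|<\pi$. So the
symbol is a Schwartz function, and
\begin{equation}\label{tail}
1-r_n(\xi)^2\le C_be^{-b|\xi|}\quad\text{for every }b<\pi .
\end{equation}
Let $\Pi=1_{(s_-,s_+)}$. The inequality of Laptev and Safarov \cite{LS} reads
\[
|\Tr q(\Pi W\Pi)-\Tr\Pi q(W)\Pi|\le\tfrac12\sup_{v\ge0}|q''(v)|\;
\|\Pi W(1-\Pi)\|_2^2 ,
\]
and here its right-hand side is $O(1)$. Therefore
$[B_n\Pi]^2=2\psi_n(\lambda)\ln(s_+/s_-)+O(1)$. Since $n=m(1/s)$ on
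$(s_-,s_+)$, summing the pieces in (\ref{red}) proves (\ref{T1}).

For the last assertion, compute both sides of $\Tr\Pi W\Pi=\|B_n\Pi\|_2^2$. On
the right, substitute $v=(t-s)/(t+s)$ for $t>0$. This gives
\[
\psi_n''(0)=\frac1{8\pi}\int(1-r_n^2)\,d\xi
=\frac1{4\pi^2}\Big[1+\int_0^1\frac{1-(1-v^2)^n}{v^2}\,dv\Big]
=\frac{a_n}{4\pi^2}.
\]
So $\psi_n/\lambda^2\to a_n/8\pi^2$ as $\lambda\to0$. On the other hand,
(\ref{tail}) gives $\limsup\psi_n/\lambda^2\le1/4\pi^2$ as $\lambda\to\infty$.
For $n\ge2$ we have $a_n>2$, so $\psi_n$ is not quadratic. \hfill$\square$

\medskip
Having the exponential moments, we can treat the extreme deviations. The lower
bound follows the multiscale second moment method of Kistler \cite{Kis}, with
Lemma 1 in place of independence.

\medskip\noindent
{\it Proof of Theorem 2(a).} Write $\chi=\chi_m$. The integrand of $\psi_m$ is a
sum of two Bernoulli cumulant generating functions. So $\chi$ is even and
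smooth, and $\chi''\ge\psi_0''>0$. As $\chi$ is even, the argument is the same
for both signs, and we take the plus sign.

We have $D(\lfloor x\rfloor)-1\le D(x)\le D(\lceil x\rceil)+1$. By this, by
monotonicity and by continuity of $\chi^*$, it suffices to consider integer
points $p$, lengths $L$ that are powers of two, and countably many $h$. Any
failure probability of order $L^{-c}$, $c>0$, is then summable.

Put $Y_R(p)=D[\phi_R(\cdot-p)]$. By (\ref{twoends}) and Theorem 1,
\begin{equation}\label{one}
\Psi(\lambda\phi_R)\simeq\chi(\lambda)\ln R\qquad(1\le R\le L).
\end{equation}
For $1\le p\le L$ we have $D(p)=Y_L(p)-Y_L(0)+D[g_p]$ with $g_p$ mild. By
Lemma 1, $D[g_p]$ and $Y_1(p)$ have bounded exponential moments of every
order. Hence almost surely they are $o(\ln L)$, uniformly in $p$. By
(\ref{one}) and Chernoff's inequality, $Y_L(0)=o(\ln L)$ as well, and
\[
\av{\#\{p\le L:\ Y_L(p)\ge h\ln L\}}\le L^{1-\chi^*(h)+o(1)} .
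\]
Markov's inequality gives the upper bounds in (\ref{T2a}) and (\ref{T2b}).

For the lower bounds we cut $\phi_L$ into shells. Let $r\ge1$ and
$32r\le R\le L$. Up to mild terms the shell $\phi_R-\phi_r$ equals the narrower
shell $\phi_{R/16}-\phi_{2r}$, which is supported in $2r\le|x|\le R/8$. A mild
function separates the latter from $\phi_{r/16}$. So the two rules and
(\ref{one}) give
\begin{equation}\label{shell}
\Psi(\lambda(\phi_R-\phi_r))\simeq\chi(\lambda)\ln(R/r).
\end{equation}
Fix $0<h<c_m$, so that $\sigma=\chi^*(h)<1$, and fix a large integer $J$. Put
\[
\ell=\lfloor L^{1-7/J}\rfloor,\qquad R_j=\ell^{j/J},\qquad
S_j(p)=Y_{R_j}(p)-Y_{R_{j-1}}(p)\quad(1\le j\le J).
\]
Call $p$ \emph{good} if $S_j(p)\ge(h/J)\ln\ell$ for every $j$.

Replace each shell by its narrower version and remove the shells one at a
time, starting with the smallest. The $j$th is separated from those that
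remain by $\eta(8(x-p)/R_j)$. Therefore
\[
\ln\Big\langle\exp\sum_j\lambda_jS_j(p)\Big\rangle
\simeq\frac{\ln\ell}{J}\sum_j\chi(\lambda_j).
\]
By the G\"artner--Ellis theorem, $p$ is good with probability
$\ell^{-\sigma+o(1)}$.

Next let $R_i\le|p-p'|<R_{i+1}$, where $0\le i<J$. Keep the shells $j\le i$
around both points and the shells $j\ge i+2$ around $p$. The same cutoffs,
centred at $p$ or $p'$, separate these $J-1+i$ shells. Chernoff's inequality
shows that both points are good with probability at most
$\ell^{-\sigma(J-1+i)/J+o(1)}$. There are at most $2\ell^{1+(i+1)/J}$ such
pairs in $\{1,\dots,\ell\}$. So the number $Z$ of good points in this set
satisfies
\[
\av Z=\ell^{1-\sigma+o(1)},\qquad \av{Z^2}\le\ell^{2(1-\sigma)+2/J+o(1)} .
\]
By the Paley--Zygmund inequality, the event
$\mathcal E=\{Z\ge\ell^{1-\sigma-1/J}\}$ has probability at least
$\ell^{-3/J}$ for large $L$.

The event $\mathcal E$ depends only on the poles in the strip
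$-2\ell\le x\le3\ell$. Consider its first $\lfloor L/10\ell\rfloor$ translates
$\mathcal E_i$ by multiples of $10\ell$. Let $n_i$ be the numbers of poles in
the corresponding strips $\mathcal S_i$. Determinantal processes with
Hermitian kernels are negatively associated: increasing square integrable
functions of the configurations in disjoint sets have nonpositive covariance
\cite{Lyons}. The functions $n_i\pm1_{\mathcal E_i}$ are increasing. Adding the
inequalities for the two signs, as in \cite{PDL}, gives
\[
\Cov(1_{\mathcal E_i},1_{\mathcal E_j})\le-\Cov(n_i,n_j)
=\int_{\mathcal S_i}\int_{\mathcal S_j}|K|^2\qquad(i\ne j).
\]
The sum over $j\ne i$ is at most $V(u)=O(1)$, where $u$ is a mild function
separating $\mathcal S_i$ from the other strips. By Chebyshev's inequality, the
probability that no $\mathcal E_i$ occurs is at most
$C\ell^{6/J}\ell/L\le CL^{-1/J}$.

Finally fix $\varepsilon>0$. Apply (\ref{shell}) with $r=\ell$, $R=L$ and
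$\lambda=\pm4/\varepsilon$. If $J$ is large enough, then
$|Y_L(p)-Y_\ell(p)|\le\varepsilon\ln L$ for all $p\le L$, except with
probability $O(1/L)$. Thus, almost surely for large $L$, at least
$\ell^{1-\sigma-1/J}$ integers $p\le L$ satisfy
$D(p)\ge h\ln\ell-2\varepsilon\ln L$. Letting $J\to\infty$ and
$\varepsilon\to0$ proves (\ref{T2b}). Letting $h\uparrow c_m$ proves
(\ref{T2a}). \hfill$\square$

\medskip\noindent
{\it Proof of Theorem 2(b).} The $\zeta_k$ are determinantal, with the
projection onto the span of $\zeta^j(1-|\zeta|^2)^{(m-1)/2}$, $0\le j<N$
\cite{ZS}. Label the angular modes $j\in\mathbb Z$ by $t=(j+\frac12)/N$. By the
beta integral, the normalized radial parts have the overlaps (\ref{overlap})
with $M=m$ and $\kappa_\alpha=(\alpha-\frac12)/N$. So $X_f$ has the same kernel
as before, with $x\in\mathbb R/N\mathbb Z$ and with the integrals over $t$ and
$s$ replaced by Riemann sums of step $1/N$.

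For $L\le N/2$ the bounds from (\ref{V}) to (\ref{diff}) hold for these sums as
they stand. The one new step is to replace the sampled kernel $B_n$ by the
continuous one. As $B_n$ is homogeneous and $\mathsf e$ is smooth, we have
$\|t\partial_tB_n\|+\|s\partial_sB_n\|\le C/(|t|+s)$. Since $s_-\ge2/N$, the
sampling error is bounded as in (\ref{diff}). The diagonal cells add
$C\sum_s(Ns)^{-2}=O(1)$ to its squared norm. Hence
$\Psi(\lambda Q)\simeq2\chi_m(\lambda)\ln L$, uniformly for $L\le N/2$.

The probability estimates of part (a) now apply to each of twenty arcs of
length $N/20$. At the endpoints of the arcs $D$ has variance $O(\ln N)$ by
(\ref{V}), so the arcs can be joined. \hfill$\square$

\medskip
We turn next to systems with preserved TRI, for which no determinantal formula
is available. Here we use the Wigner reaction matrix, and the argument covers
$\beta=1$ and $\beta=2$ together. It also shows where the additional
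fluctuations come from. Broad resonances are zeros of the determinant of an
$m\times m$ Gaussian analytic function, an object familiar from truncated
ensembles \cite{GAF}.

Let $E_k$ be the limiting levels of $H$, with unit density. For their linear
statistics one has \cite{Mehta}
\begin{equation}\label{closed}
\Var\sum g(E_k)=\int|\hat g|^2s_\beta(k)\,dk,\qquad
s_\beta(k)\le C\min(|k|,1),\quad s_\beta(k)\sim\tfrac2\beta|k|\ \ (k\to0).
\end{equation}
Let $u_k$ be independent standard Gaussian vectors in $\mathbb R^M$ ($\beta=1$)
or $\mathbb C^M$ ($\beta=2$), independent of the levels. With
$\gamma=\operatorname{diag}(\gamma_\alpha)$ put
\begin{equation}\label{Xi}
\mathcal K(z)=\lim_{T\to\infty}\frac1\pi\sum_{|E_k|<T}\frac{u_ku_k^*}{E_k-z},
\qquad \Xi(z)=\det\big(1+i\gamma\mathcal K(z)\big).
\end{equation}
The function $\Xi$ is stationary in $x$ and has simple poles at the $E_k$. Its
zeros $z_k=x_k+iy_k$ lie in $y>0$.

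These zeros are the local limit of the rescaled poles; cf.\ \cite{AW}. Indeed,
$\det(H+i\Gamma-\pi z/N)/\det(H-\pi z/N)$ has the form (\ref{Xi}), with the
Gaussian vectors multiplied by a common matrix that tends to $1$. The terms
with $|E_k|>T$ contribute $O(T^{-1/2})$ in $L^2$ to the sum, uniformly in $N$.
To see this, note that their variance given the levels is
$O(\sum|E_k-z|^{-2})$. For their conditional mean, sum by parts. The number of
levels in an interval of length $T$ differs from its semicircle value by
$O(\sqrt{\ln(2+T)})$ in $L^2$ \cite{NV}, and the semicircle is symmetric.
Hurwitz's theorem then gives convergence of the zeros.

\medskip\noindent
{\bf Theorem 3.} {\it Let $\beta=1$ or $2$, and fix the couplings. For the zeros
of (\ref{Xi}), as $L\to\infty$,
\begin{equation}\label{T3}
\Sigma_2(L)=\Big(\frac{A_{\beta,m}}{\pi^2}+o(1)\Big)\ln L,\qquad
A_{\beta,m}=\frac2\beta+\frac14\sum_{n\ge1}\frac{b_n}{n}\av{|\Tr U^n|^2}.
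\end{equation}
Here $U$ is an $m\times m$ matrix from the circular orthogonal ($\beta=1$) or
unitary ($\beta=2$) ensemble. The sum is absent for $m=0$.}

\medskip
For $\beta=2$ we have $\av{|\Tr U^n|^2}=\min(n,m)$. The identity
$\sum_{n\ge j}b_n/n=2b_{j-1}$ then gives $A_{2,m}=(1+a_m)/2$. This reproduces
the value found above, without using (\ref{kern}). For $\beta=1$ and $m=2$ we
have $\av{|\Tr U^n|^2}=2-2/(4n^2-1)$. The first values for preserved TRI are
\[
A_{1,0}=2,\qquad A_{1,1}=\tfrac52,\qquad
A_{1,2}=\tfrac{17}4-\tfrac32\,\mathsf G\approx2.876,
\]
where $\mathsf G$ is Catalan's constant.

We study the zeros through $\ln|\Xi|$, as is customary for Gaussian analytic
functions \cite{FH}. Put
\[
\theta(z)=\ln|\Xi(z)|+\tfrac m2\ln\max(1,y).
\]
Let $G(z)$, $y>0$, be the $m\times m$ centred complex Gaussian function with
$\av{G_{ab}(z)G_{cd}(z')}=0$ and
\[
\av{G_{ab}(z)\overline{G_{cd}(z')}}=\frac{2i}{\pi(z-\bar z')}
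\big(\delta_{ac}\delta_{bd}+(2-\beta)\delta_{ad}\delta_{bc}\big).
\]
Let $\Phi(z,z')$ be the covariance of $\ln|\det G(z)|$ and $\ln|\det G(z')|$.
Set $\Phi=0$ if $y<0$, $y'<0$ or $m=0$.

\medskip\noindent
{\bf Lemma 2.} {\it For every $p<\infty$,
$\|\theta(z)\|_{L^p}\le C_p\ln(2+1/|y|)$. For fixed nonreal $z,z'$, as
$R\to\infty$, the conditional mean of $\theta(Rz)$ given the levels tends to a
constant in $L^2$, and
\[
\Cov(\theta(Rz),\theta(Rz'))\to\Phi(z,z').
\]
If also $|L|/R\to\infty$, then $\Cov(\theta(Rz),\theta(L+Rz'))\to0$.}

\medskip\noindent
{\it Proof.} Given the levels, $\mathcal K$ is the scalar
$\mu(z)=\pi^{-1}\sum(E_k-z)^{-1}$ plus a sum of independent centred terms. By
(\ref{closed}),
\[
\|\mu-i\sgn y\|_{L^2}\le C/|y|,\qquad
\|\mathcal K-i\sgn y\|_{L^2}\le C|y|^{-1/2}.
\]
The sums $R\sum(E_k-Rz)^{-1}(E_k-Rz')^{-1}$ tend in probability to the
corresponding integrals. They tend to zero when the second point is shifted by
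$L$ with $|L|\gg R$. Apply Lindeberg's theorem, conditionally on the levels, to
$\sqrt R\,(\mathcal K(Rz)-i\sgn y)$. For $y>0$ it shows that $R^{m/2}\Xi(Rz)$
converges in finite-dimensional distributions to
$i^m\prod_{\gamma_\alpha\ne1}(1-\gamma_\alpha)\det G(z)$. The shifted copy
becomes independent. For $y<0$, $\Xi(Rz)\to\prod(1+\gamma_\alpha)$. The stated
limits follow once the moment bound is proved.

For $y\ge1$, the $m$ rows of $1+i\gamma\mathcal K$ that belong to perfect
channels have $L^2$ norm $O(y^{-1/2})$. Hadamard's and H\"older's inequalities
give $\av{e^{2\theta/M}}\le C(1+1/|y|)$ for all $y\neq0$. This bounds the
positive part of $\theta$.

For the negative part, let $\Lambda^2$ be the conditional mean of $e^{2\theta}$
given the levels. Conditionally, $\Xi$ is an $L^2$ limit of polynomials of
degree at most $2M$ in Gaussian variables. The Carbery--Wright inequality
\cite{CW}, whose constant depends only on the degree, bounds the conditional
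probability of $e^\theta\le\varepsilon\Lambda$ by $C\varepsilon^{1/(2M)}$. So it
suffices to bound $\Lambda$ from below.

Let $E_{k_1},\dots,E_{k_M}$ be the levels nearest to $x$. Expand $\Xi$ by the
Cauchy--Binet formula, multiply by
$\prod_\alpha(|u_{k_\alpha,\alpha}|^2-1)$ and average over the $u_k$. Only the
term containing $|\det(u_{k_1},\dots,u_{k_M})|^2$ survives. Hence
$\Lambda\ge c\prod_\alpha|E_{k_\alpha}-z|^{-1}$. By Chebyshev's inequality these
levels lie within $T$ of $x$, except with probability $O(1/T)$. Thus the
negative part of $\ln\Lambda$ has $L^p$ norm at most $C_p\ln(2+|y|)$. This
settles bounded $|y|$.

For large $|y|$, consider the event that the three numbers
\[
|y|^{1/2}(\mu-i\sgn y),\qquad |y|\sum|E_k-z|^{-2}-\pi,\qquad
|y|\sum(E_k-z)^{-2}
\]
have modulus at most $|y|^{-1/4}$. It fails with probability $O(|y|^{-1/2})$,
and there the previous bound and the Cauchy--Schwarz inequality suffice.
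Along any sequence of level configurations in this event with
$y\to\pm\infty$, Lindeberg's theorem gives $e^\theta$ a nonzero limit in law. By
Fatou's lemma, $\Lambda\ge c>0$ on the event for large $|y|$. \hfill$\square$

\medskip\noindent
{\bf Lemma 3.} {\it For $y,y'>0$,
\begin{equation}\label{Phi}
\Phi(z,z')=\sum_{n\ge1}\frac{\av{|\Tr U^n|^2}}{4n^2}\,r^{2n},\qquad
r^2=\frac{4yy'}{|z-\bar z'|^2}.
\end{equation}}

\noindent
{\it Proof.} Up to scalar factors, $G(z)$ and $G(z')$ are identically
distributed complex Gaussian matrices $G_1,G_2$ with correlation $r$. They are
symmetric if $\beta=1$. Let $X,Y$ be independent copies of $G_1$. For
holomorphic polynomials $f$, Wick's theorem gives
\[
\av{|f(G_1,G_2)|^2}=\av{f(X+rY,rX+Y)\,\overline{f(X,Y)}},
\]
since the contractions agree. Also, for integers $s\ge0$,
\[
\av{f(X)\,\overline{\det X}^{\,s}}=\av{|\det X|^{2s}}\av{f(U)\det U^{-s}} .
\]
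To see this for $\beta=1$, average $f(OXO^T)\det O^{-2s}$ over Haar unitary
$O$. The result agrees with $\av{f(U)\det U^{-s}}\det X^s$ on symmetric unitary
matrices, and therefore identically. For $\beta=2$ use $f(OX)\det O^{-s}$.
Taking $f=\det G_1^s\det G_2^{s'}$ and applying the second identity in $X$ and
in $Y$, we get
\begin{equation}\label{dual}
\frac{\av{|\det G_1|^{2s}|\det G_2|^{2s'}}}
{\av{|\det G_1|^{2s}}\av{|\det G_2|^{2s'}}}
=\av{\det(1+rU)^s\det(1+rU^{-1})^{s'}} .
\end{equation}
By Mehler's formula, the coefficient of $r^j$ on the left is
$\sum\av{\mathsf h}_s\av{\mathsf h}_{s'}$ for all real $s,s'\ge0$. The sum runs
over the orthonormal Hermite polynomials $\mathsf h$ of degree $j$, and
$\av{\cdot}_s$ is the average weighted by $|\det X|^{2s}$.

Each $\av{\mathsf h}_s$ is a polynomial in $s$. Indeed, by invariance
$\mathsf h$ can be replaced by a symmetric polynomial in the squared singular
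values $w_i$. These have a density proportional to
$\prod_{i<j}|w_i-w_j|^\beta\prod w_i^se^{-cw_i}$. In the bidiagonal model
\cite{DE} of this ensemble, such a polynomial is a polynomial in independent
gamma variables whose parameters are affine in $s$.

The coefficients on the right of (\ref{dual}) are polynomials in $s,s'$ too. So
the coefficients agree identically. Applying $\partial_s\partial_{s'}$ at
$s=s'=0$ gives (\ref{Phi}). \hfill$\square$

\medskip\noindent
{\it Proof of Theorem 3.} For $\varphi\in C_c^\infty(\mathbb C)$, Green's formula
gives
\begin{equation}\label{Green}
\sum\varphi(z_k/R)=\sum\varphi(E_k/R)
+\frac1{2\pi}\int\nabla^2\varphi(z)\,\ln|\Xi(Rz)|\,d^2z .
\end{equation}
By (\ref{Green}) and Lemma 2, the number of zeros in
$[-\upsilon,\upsilon]\times[\upsilon,2\upsilon]$ has bounded third moment for
$\upsilon\ge1$. Let $n$ count those of them with $|x|\le CR$. Stationarity gives
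$\av n\le C'R/\upsilon$. Hence
$\av{n^2}\le\av n^{1/2}\av{n^3}^{1/2}\le C''(R/\upsilon)^{1/2}$.

Take $g\in C_c^\infty(\mathbb R)$ and a smooth cutoff $0\le\vartheta\le1$ equal
to $1$ on $[-1,1]$. Put $\varphi=g(x)\vartheta(y/T)$. Summing the last bound over
dyadic $\upsilon\ge RT$ shows that $\sum g(x_k/R)$ differs from (\ref{Green}) by
$O(T^{-1/4})$ in $L^2$, uniformly in $R\ge1$. In particular its variance is
bounded.

Let $R\to\infty$ at fixed $T$. By Lemma 2 and dominated convergence, the two
terms on the right of (\ref{Green}) become uncorrelated. The variance of the
second tends to
$(2\pi)^{-2}\iint\nabla^2\varphi(z)\nabla^2\varphi(z')\Phi(z,z')$.

Now let $T\to\infty$. The term of $\nabla^2\varphi$ containing $\vartheta''$ has
$L^1$ norm $O(1/T)$. It drops out by the Cauchy--Schwarz inequality, since
$\Phi$ is bounded and positive definite. For the other term, note that the
Fourier transform of $r^{2n}$ in $x-x'$ is positive. With
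$q_n(x)=(1+x^2)^{-n}$ and $\upsilon=y+y'$, its integral over $y,y'>0$ equals
\[
b_n\int_0^\infty\upsilon^2\hat q_n(k\upsilon)\,d\upsilon
=-\frac{b_n\,q_n''(0)}{8\pi^2|k|^3}=\frac{n\,b_n}{4\pi^2|k|^3}.
\]
Combine this with (\ref{closed}) and (\ref{Phi}), and polarize. Writing
$g^R=g(\cdot/R)$, we obtain
\begin{equation}\label{smooth}
\Cov(D[g_1^R],D[g_2^R])\to
A_{\beta,m}\int|k|\,\hat g_1\,\overline{\hat g_2}\,dk .
\end{equation}
If one of the two functions is translated by $L$ with $L/R\to\infty$, the limit
is zero. This follows in the same way from the last claim of Lemma 2 and the
Riemann--Lebesgue lemma.

Finally, let $\rho$ be an even smooth probability density of compact support,
and put $f_R=1_{(0,L]}*R^{-1}\rho(\cdot/R)$. Define $g_1,g_2\in C_c^\infty$ by
\[
\hat g_1(k)=\frac{\hat\rho(k)-\hat\rho(2k)}{4\pi^2k^2},\qquad
\hat g_2(k)=\hat\rho(k)+\hat\rho(2k).
\]
The spectral representation of a stationary process gives
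\[
\Var D[f_R]-\Var D[f_{2R}]
=\Cov\big(D[g_1^R-g_1^R(\cdot-L)],\,D[g_2^R-g_2^R(\cdot-L)]\big).
\]
These differences are bounded for $R\ge1$. When $R$ and $L/R$ both tend to
infinity, (\ref{smooth}) shows that they tend to
\[
2A_{\beta,m}\int\frac{\hat\rho(k)^2-\hat\rho(2k)^2}{4\pi^2|k|}\,dk
=\frac{A_{\beta,m}\ln2}{\pi^2}.
\]
Sum over $R=L/2,L/4,\dots$ down to $R\in[1,2)$. At the upper end,
$\Var D[f_L]=O(1)$. At the lower end, $D[f_R]-D(L)$ is controlled by the
counts in two strips of bounded width, so it is $O(1)$ in $L^2$. This proves
(\ref{T3}). \hfill$\square$

\medskip
To summarize, for fixed couplings the leading long-range fluctuations of the
resonance count depend only on the number of perfect channels. For broken TRI
we found their large deviations, their multifractal spectrum and the sharp
constant in the Weyl remainder. For two or more perfect channels the large
deviations and the spectrum are non-Gaussian. For preserved TRI we obtained
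the leading term of the number variance only. The large deviations and the
maximum in that class remain open, as do the subleading terms of the maximum.

\begin{thebibliography}{99}
\bibitem{VWZ} J.~J.~M. Verbaarschot, H.~A. Weidenm\"uller and M.~R. Zirnbauer,
Phys. Rep. {\bf 129}, 367 (1985).
\bibitem{FS} Y.~V. Fyodorov and D.~V. Savin, arXiv:2606.10957.
\bibitem{LW} H.~J. Landau and H. Widom, J. Math. Anal. Appl. {\bf 77}, 469
(1980); E. Basor and H. Widom, J. Funct. Anal. {\bf 50}, 387 (1983).
\bibitem{max} L.-P. Arguin, D. Belius and P. Bourgade, Commun. Math. Phys.
{\bf 349}, 703 (2017); R. Chhaibi, T. Madaule and J. Najnudel, Duke Math. J.
{\bf 167}, 2243 (2018); D. Holcomb and E. Paquette, Electron. Commun. Probab.
{\bf 23}, no. 58 (2018); T. Claeys, B. Fahs, G. Lambert and C. Webb, Duke
Math. J. {\bf 170}, 2085 (2021).
\bibitem{FLD} Y.~V. Fyodorov and P. Le Doussal, Phys. Rev. Lett. {\bf 124},
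210602 (2020).
\bibitem{FTS} Y.~V. Fyodorov, M. Titov and H.-J. Sommers, Phys. Rev. E
{\bf 58}, R1195 (1998).
\bibitem{FK} Y.~V. Fyodorov and B.~A. Khoruzhenko, Phys. Rev. Lett. {\bf 83},
65 (1999).
\bibitem{ZS} K. \.Zyczkowski and H.-J. Sommers, J. Phys. A {\bf 33}, 2045
(2000).
\bibitem{disc} G. Akemann, S.-S. Byun and M. Ebke, J. Stat. Phys. {\bf 190},
9 (2023); Y. Ameur, C. Charlier and P. Moreillon, arXiv:2305.08976.
\bibitem{ER} T. Ehrhardt and B. Rider, Ann. Inst. H. Poincar\'e Probab.
Statist. {\bf 49}, 934 (2013).
\bibitem{SFT} H.-J. Sommers, Y.~V. Fyodorov and M. Titov, J. Phys. A {\bf 32},
L77 (1999).
\bibitem{LV} Y. Li and B. Valk\'o, arXiv:2310.14995.
\bibitem{CZ} N. Cook and O. Zeitouni, Commun. Pure Appl. Math. {\bf 73}, 1660
(2020).
\bibitem{Buf} A.~I. Bufetov, Russian Math. Surveys {\bf 67}, 181 (2012).
\bibitem{LS} A. Laptev and Yu. Safarov, J. Funct. Anal. {\bf 138}, 544 (1996).
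\bibitem{Kis} N. Kistler, Lecture Notes in Math. {\bf 2143}, 71 (2015).
\bibitem{Lyons} R. Lyons, in {\it Proceedings of the International Congress of
Mathematicians, Seoul 2014}, Vol. IV, p. 137.
\bibitem{PDL} A. Poinas, B. Delyon and F. Lavancier, Bernoulli {\bf 25}, 1724
(2019).
\bibitem{GAF} Y. Peres and B. Vir\'ag, Acta Math. {\bf 194}, 1 (2005);
M. Krishnapur, Ann. Probab. {\bf 37}, 314 (2009); Y. Li, M. Liu and
J. Najnudel, arXiv:2610.27753.
\bibitem{Mehta} M.~L. Mehta, {\it Random Matrices}, 3rd ed. (Elsevier, 2004).
\bibitem{AW} M. Aizenman and S. Warzel, Probab. Theory Relat. Fields
{\bf 163}, 61 (2015).
\bibitem{NV} J. Najnudel and B. Vir\'ag, Random Matrices Theory Appl.
{\bf 10}, 2150033 (2021).
\bibitem{FH} P.~J. Forrester and G. Honner, J. Phys. A {\bf 32}, 2961 (1999).
\bibitem{CW} A. Carbery and J. Wright, Math. Res. Lett. {\bf 8}, 233 (2001).
\bibitem{DE} I. Dumitriu and A. Edelman, J. Math. Phys. {\bf 43}, 5830 (2002).
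\end{thebibliography}

\end{document}
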